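# Exact Minimax Region Selection in Functional Linear Models with Supersmooth Stationary-Type Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the null region of a functional linear model can be located when the predictor is very smooth. Its covariance is assumed comparable to a stationary one whose spectral density is monotone and decays regularly, at a stretched-exponential rate or faster. The slope function need not be smooth. It is bounded in $L^2$, is active on well-separated intervals, and leaves each of finitely many zeros with a fixed sign, at least as fast as a $p$th power. For Gaussian errors, the minimax risk is asymptotically $(2p+1)^2\sum_\theta(\log J_\theta)^2/(32J_\theta)$, where $J_\theta$ is the derivative of a log-determinant with respect to the endpoint $\theta$. An information criterion that uses neither $p$ nor the covariance attains this risk within a factor of two, and no estimator has a smaller factor for all $p$. When $p$ is known, a simple correction removes the factor. Under the same conditions, the null region can be located faster, by almost a factor $\log n$, than a sign change of the slope.

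**Key words and phrases:** functional data, information criterion, minimax constant, severely ill-posed problem, super-resolution, support estimate

## 1. Introduction

Consider independent observations $(Y_i,X_i)$ from the functional linear model

$$Y_i=a+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are distributed as $X$, and the errors are identically distributed, independent of the curves, with mean zero and variance $\sigma^2\in(0,\infty)$. Region selection asks for the null region on which $\beta$ vanishes, or equivalently for its complement, the active region $A(\beta)$.

James et al. (2009), Zhou et al. (2013) and Lin et al. (2017) approached this problem by sparse regularization. Hall and Hooker (2016) studied identifiability and estimation of a truncation point, and Grollemund et al. (2019) gave a Bayesian method. Huang and Wang (2022) introduced an information criterion, together with a minimal length restriction on the candidate regions. They argued that selecting a region should not require the smoothness needed to estimate $\beta$. They also obtained a rate for the length of the symmetric difference, which depends on the power $p$ with which $\beta$ leaves zero.

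That rate comes without a lower bound, and it does not reflect ill-posedness. It requires all eigenvalues of a normalized B-spline design matrix with $P$ knots to be of order $1/P$. If $\mathrm E\|X\|_2^2<\infty$, the Cauchy–Schwarz inequality shows that the trace of this matrix is $O_p(1/P)$, so its smallest eigenvalue is $O_p(P^{-2})$. Three questions therefore remain. How well can the null region be located? Is this easier than resolving other features of $\beta$? Can an information criterion be optimal?

Related questions have been studied in deconvolution. Neumann (1997) and Goldenshluger et al. (2006) found minimax rates for a change point under a known, polynomially ill-posed operator. Goldenshluger and Tsybakov (2004) estimated the endpoint of a distribution observed with noise, given the form of its density near the endpoint. Brunel et al. (2018) gave non-matching logarithmic bounds for a convex support under Gaussian noise. In functional regression, exponentially decaying eigenvalues lead to logarithmic rates for the slope itself (Cardot and Johannes, 2010). We know of no minimax result for the null region in this severely ill-posed setting.

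In this paper, we answer the three questions for a class of infinitely smooth predictors that includes the Gaussian, Cauchy and sinc covariance kernels. The answers are expressed through one quantity. Let $\Gamma_A$ be the covariance operator of $X$ restricted to a union of intervals $A$. Let $J_\theta$ be the rate at which $\log\det(I+n\Gamma_A)$ increases when the endpoint $\theta$ moves outward. For Gaussian errors and the slope class of Section 3, each endpoint contributes

$$\{1+o(1)\}\,\frac{(2p+1)^2}{32}\,\frac{\log^2J_\theta}{J_\theta}$$

to the minimax risk. The criterion whose penalty is the sample log-determinant has the best constant that is possible for all $p$ simultaneously. For the Gaussian kernel, the risk is of order $(\log\log n)^4/(\log n)^2$. In contrast, a jump of $\beta$ from negative to positive values cannot be located to better than order $\log\log n/\log n$.

The main tool is a universal law for the posterior covariance of a smooth stationary process just outside the set on which it is observed (Lemma S3). It is a Bessel function determined by $J_\theta$ alone. The prototypes are the hard-edge limit of polynomial reproducing kernels (Lubinsky, 2008) and the half-line filtering formula of Yovits and Jackson (1955). Our proof also uses classical resolvent identities (Kailath, 1974; Tracy and Widom, 1994) and Livšic's characteristic function (Brodskii, 1971). The additional work is to show that the endpoints of several intervals decouple, with no explicit eigenfunctions or factorization available.

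Section 2 defines the criterion, and Section 3 states the results. Section 4 contains concluding remarks. All proofs are in the supplementary material at the end.

## 2. Methodology

### 2.1 The Log-Determinant Criterion

Fix $\ell\in(0,1/4)$. Let $\mathcal A_\ell$ consist of the nonempty finite unions of disjoint, nondegenerate closed intervals in $[0,1]$ whose endpoints are all at least $\ell$ apart. This is the minimal length restriction of Huang and Wang (2022).

Let $\mathbf Y$ be the vector of centered responses. For a set $A$, let $\mathbf K_A$ be the $n\times n$ matrix with entries $\int_A(X_i-\bar X)(X_j-\bar X)$. Define

$$\mathrm{IC}(A)=Q(A)+\hat L(A),\qquad Q(A)=\mathbf Y^T(I+\mathbf K_A)^{-1}\mathbf Y,\qquad \hat L(A)=\log\det(I+\mathbf K_A).$$

The estimate $\hat A$ is any measurable choice from $\mathcal A_\ell$ with $\mathrm{IC}(\hat A)\le\inf_{\mathcal A_\ell}\mathrm{IC}+1$. Its complement estimates the null region.

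The term $Q(A)$ is the minimized ridge objective over slopes supported on $A$. The whole criterion has the familiar form of a Gaussian process marginal likelihood (Rasmussen and Williams, 2006), here for a white noise prior on $A$.

### 2.2 Boundary Correction

The criterion errs essentially on one side, by dropping the weak ends of active intervals. When $p$ is known, we correct this as follows. At each endpoint of $\hat A$ separately, take the longest interval $U\subset[0,1]$ extending outward from that endpoint such that

$$\hat L(\hat A\cup U)-\hat L(\hat A)\le\frac{(2p+1)^2}{32}\log^2\{1+\hat L(\hat A)\}.$$

Let $\tilde A_p$ be the union of $\hat A$ and these intervals.

### 2.3 Computation Issues

One Cholesky factorization gives both terms of the criterion, and the search involves at most $1+1/\ell$ endpoints. No basis, roughness parameter or variance estimate is needed. The results below hold in any fixed units for $X$ and $Y$.

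## 3. Theoretical Properties

We begin with the conditions on the predictor. Write $\Gamma$ for its covariance operator and $\mathcal F$ for the Fourier transform.

**(A1)** $\Gamma$ has a continuous kernel, and $\mathrm E\langle X-\mathrm EX,g\rangle^4\le c_1\langle g,\Gamma g\rangle^2$ for all $g\in L^2[0,1]$.

**(A2)** There is a bounded even function $f\ge0$, nonincreasing on $[0,\infty)$, with $0<\int f<\infty$, such that

$$c_2^{-1}\int|\mathcal Fg|^2f\le\langle g,\Gamma g\rangle\le c_2\int|\mathcal Fg|^2f,\qquad g\in L^2[0,1].$$

**(A3)** For some $c_3>0$, $f(2\omega)\le f(\omega)^{1+c_3}$ for all large $\omega$.

Assumption (A2) holds if $X$ is stationary with spectral density $f$, but it does not require stationarity. Assumption (A3) covers $f(\omega)=\exp(-|\omega|^\gamma)$ for every $\gamma>0$, as well as compactly supported $f$. The procedure does not use $f$.

The *edge information* $J_\theta(A)$ is the derivative of $\log\det(I+n\Gamma_A)$ as the endpoint $\theta$ of $A$ moves outward. Equivalently,

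$$J_\theta(A)=\min_{g\in L^2(A)}\Big\{n\,\mathrm{Var}\Big[X(\theta)-\int_AgX\Big]+\|g\|_2^2\Big\}.$$

To describe its size, put

$$\Omega_n=\sup\{\omega:f(\omega)\ge n^{-1/2}\},\quad k_n=\frac{\log n}{\log(e+\Omega_n^{-1}\log n)},\quad m_n=k_n+\Omega_n,\quad J_n=k_nm_n.$$

**Lemma 1.** *Under (A1)–(A3), $J_\theta(A)\asymp J_n$, uniformly over $A\in\mathcal A_\ell$ and its endpoints $\theta$.*

Next we define the slope class. Fix $0<c_0<R$. For $p\ge0$, let $\mathcal B_p$ consist of the functions satisfying the following condition.

**(A4)** $\|\beta\|_2\le R$, and $\beta$ vanishes outside a set $A(\beta)\in\mathcal A_{2\ell}$. There is a finite set $\mathcal Z$, containing the endpoints of $A(\beta)$, whose points are at least $2\ell$ apart. On each component of $A(\beta)\setminus\mathcal Z$, the function $\beta$ has one sign and $|\beta(t)|\ge c_0\,\mathrm{dist}(t,\mathcal Z)^p$.

This is a uniform version of the boundary and zero conditions of Huang and Wang (2022), without their Lipschitz assumption. The number of intervals is unknown. Define

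$$\delta_\theta(A)=\frac{(2p+1)^2}{16}\,\frac{\log^2J_\theta(A)}{J_\theta(A)},\qquad r_{n,p}(A)=\frac12\sum_{\theta\in\partial A}\delta_\theta(A).$$

The loss is the Lebesgue measure $|\cdot|$ of the symmetric difference, which is the same for active and null regions.

**Theorem 1.** *Assume (A1)–(A3), and fix $p\ge0$ and $\eta>0$. There is a constant $C$ such that the following hold with probability tending to one, uniformly over $\beta\in\mathcal B_p$, where $A=A(\beta)$.*

*(i) $\hat A$ has the same number of intervals as $A$. Each endpoint of $\hat A$ lies at most $(1+\eta)\delta_\theta(A)$ inside, and at most $C/J_n$ outside, the corresponding endpoint $\theta$ of $A$.*

*(ii) $|\hat A\triangle A|\le(2+\eta)r_{n,p}(A)$ and $|\tilde A_p\triangle A|\le(1+\eta)r_{n,p}(A)$.*

*For Gaussian errors, the exceptional probability is $o(1/J_n)$.*

Apart from its last sentence, Theorem 1 needs only two moments of the errors. To state optimality, define the normalized risk of an estimator $\check A$ by

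$$\rho_{n,p}(\check A)=\sup_{a\in\mathbb R,\ \beta\in\mathcal B_p}\frac{\mathrm E|\check A\triangle A(\beta)|}{r_{n,p}(A(\beta))}.$$

**Theorem 2.** *Under (A1)–(A3) with Gaussian errors, for every $p\ge0$,*

$$\lim_{n\to\infty}\inf_{\check A}\rho_{n,p}(\check A)=\lim_{n\to\infty}\rho_{n,p}(\tilde A_p)=1.$$

*The infimum may include estimators that know $\sigma$ and the law of $X$. The lower bound persists when the endpoints of $A(\beta)$ are confined to any fixed neighborhood of those of a given set whose endpoints are more than $2\ell$ apart.*

The uncorrected criterion is optimal when $p$ is unknown.

**Theorem 3.** *Under (A1)–(A3) with Gaussian errors,*

$$\sup_{p\ge0}\limsup_{n\to\infty}\rho_{n,p}(\hat A)=2,$$

*and the same quantity is at least $2$ for every sequence of estimators.*

The last result shows that this accuracy is special to the boundary of the null region.

**Theorem 4.** *Under (A1)–(A3) with Gaussian errors, there are $c>0$ and two sequences of slopes in $\mathcal B_0$ with the following properties. Both are active on $[0,1]$ and change sign exactly once, at $1/2$ and at $1/2+c/m_n$ respectively. For suitable intercepts, the total variation distance between the two laws of the sample tends to zero.*

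Thus no method locates a sign change uniformly with error $o(1/m_n)$. The null region is located more accurately by a factor of order $k_n/\log^2J_n=(\log n)^{1-o(1)}$. Table 1 gives examples.

**Table 1.** Orders of magnitude given by Lemma 1 and Theorems 2 and 4.

| Spectral density $f$ | Minimax risk for the null region | Lower bound for a sign change |
|---|---|---|
| $\exp(-\lvert\omega\rvert^\gamma)$, $0<\gamma\le1$ | $(\log\log n)^2/(\log n)^{1+1/\gamma}$ | $(\log n)^{-1/\gamma}$ |
| $\exp(-\lvert\omega\rvert^\gamma)$, $\gamma>1$, or compact support | $(\log\log n)^4/(\log n)^2$ | $\log\log n/\log n$ |

## 4. Concluding Remarks

Under (A1)–(A4), one log-determinant both measures the difficulty of region selection and supplies an optimal penalty. Exact zeros on one side of an endpoint allow it to be located well below the resolution available inside the active region.

The results are asymptotic, the remainders decay slowly, and we have not studied finite-sample performance. The curves are fully observed and $\ell$ is fixed. The lower bounds concern $\mathcal B_p$, and a known smoothness bound on $\beta$ may permit smaller risks. Designs far from stationarity and domains of higher dimension are not covered.

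## Supplementary Material

### S1. Notation and Basic Identities

Throughout, $n$ is large, $\Lambda=\log n$, and we drop the subscript from $\Omega_n,k_n,m_n,J_n$. Positive constants $c,C$ depend only on fixed quantities. All estimates are uniform over the sets and slopes considered.

Iterating (A3) gives $c\le\Omega\le\Lambda^C$. Hence

$$c\Lambda/\log\Lambda\le k\le\Lambda,\qquad \log J\asymp\log\Lambda,\qquad\min(m,\Lambda)\le Ck.$$

In particular, $k$ dominates every power of $\log J$, and $e^{c\sqrt k}$ dominates every power of $J$. Iterating (A3) from a point beyond $\Omega$ gives $W\in[\Omega,C\Omega]$ with $\int_{|\omega|>W}f\le n^{-2}$.

For a positive trace-class operator $T$ on $L^2$ of an interval, let $T_A$ be its compression to $L^2(A)$, and let $L^T(A)=\log\det(I+T_A)$. Define $S_A^T$ by

$$\langle g,S^T_Ag\rangle=\min_{h\in L^2(A)}\{\langle g-h,T(g-h)\rangle+\|h\|_2^2\}.\tag{S.1}$$

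It is increasing and concave in $T$, and decreasing in $A$. If $|U\cap A|=0$, block elimination gives, with $H=I+(S_A^T)_U$,

$$L^T(A\cup U)-L^T(A)=\log\det H,\qquad S^T_{A\cup U}=S^T_A-S^T_A1_UH^{-1}1_US^T_A.\tag{S.2}$$

Thus increments of $L^T$ are increasing and concave in $T$. Adding a positive operator $Z$ to $T$ changes them by at most $\mathrm{tr}\,Z$.

If $T$ has a continuous kernel, so does $S_A^T$, and (S.1) extends to point masses $g$. Let $\partial_\theta$ denote the derivative as the endpoint $\theta$ moves outward. Shrinking $U$ in (S.2) gives

$$\partial_\theta L^T(A)=S^T_A(\theta,\theta),\qquad\partial_\theta S_A^T(s,t)=-S^T_A(s,\theta)S^T_A(\theta,t).\tag{S.3}$$

In particular, $J_\theta(A)=S_A^{n\Gamma}(\theta,\theta)$.

For $N\asymp n$, let $T_N$ have the kernel $(N/2\pi)\int_{-W}^We^{i\omega(s-t)}f(\omega)\,d\omega$. Without a superscript, $L$ and $S_A$ refer to $T_N$. Let $\mathcal H$ be the space of functions with spectrum in $[-W,W]\cap\{f>0\}$ for which

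$$\|\phi\|_{\mathcal H}^2=\frac1{2\pi N}\int\frac{|\mathcal F\phi|^2}{f}<\infty.$$

Then $S_A(s,t)$ is the reproducing kernel of $\mathcal H$ under the equivalent norm $\|\phi\|_A^2=\|\phi\|_{\mathcal H}^2+\int_A|\phi|^2$.

Write $S_\theta=S_A(\cdot,\theta)$ and $j_\theta=j_\theta(A)=S_A(\theta,\theta)$. Put $s_\theta=1$ for right endpoints and $s_\theta=-1$ for left endpoints. A finite union of intervals is *regular* if it lies in $[-1,2]$ and its endpoints are at least $\ell/4$ apart. By reflection, it suffices to prove statements about a single endpoint for right endpoints.

### S2. The Size of the Edge Information

**Lemma S1.** *Let $A$ be regular.*

*(a) For some integer $d\le Cm$, the eigenvalues of $T_N$ on $[-1,2]$ beyond the $d$th sum to at most $3n^{-2}$. Moreover, $L(A)\le Cm\Lambda$, and $S_A(t,t)\le Cm$ on the middle third of each component of $A$.*

*(b) $cJ\le j_\theta(A)\le CJ$.*

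*(c) Fix $\alpha_0>0$. Every interval of length $2\alpha_0$ in $[0,1]$ contains an interval $U$ for which there is a real $\phi$ with $\|\phi\|_{\mathcal H}\le1$, $|\phi|\le1$ on $[0,1]\setminus U$, $\phi\ge0$ on $U$, and $\int_U\phi\ge e^{ck}$.*

*Proof.* If $\|\phi\|_{\mathcal H}\le1$, then $|\phi^{(d)}|\le C\sqrt nW^d$. The Taylor remainder of order $d$ about $1/2$ is therefore at most $C\sqrt n(5W/d)^d$ on $[-1,2]$. Since $m\log(em/\Omega)\ge k\log(e+ek/\Omega)\ge\Lambda/2$, this is at most $1/n$ for $d=\lceil Cm\rceil$.

The remainder map from $\mathcal H$ to $L^2[-1,2]$ thus has squared Hilbert–Schmidt norm at most $3n^{-2}$. This proves the eigenvalue bound, and hence the bound on $L$.

By its Legendre expansion, a polynomial of degree below $d$ with unit $L^2$ norm on a component of $A$ has square at most $Cd$ on the middle third, and at most $Cd^2$ on the whole component. Since $S_A(t,t)=\sup\{|\phi(t)|^2:\|\phi\|_A\le1\}$, we obtain (a) and $j_\theta\le Cm^2$. Also, for $s\le\ell/4$,

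$$j_\theta(A)\le S_{[\theta-s,\theta]}(\theta,\theta)=\frac{d}{ds}L([0,s]).$$

Integration gives $j_\theta\le Cm\Lambda$. Hence $j_\theta\le Cm\min(m,\Lambda)\le CJ$.

For the remaining claims, translate the interval in (c) to $[0,2\alpha_0]$. For (b), translate $\theta$ to $0$ and take $\alpha_0=\ell/8$. With small constants $c_*,c'$, put

$$\nu=\lceil c_*k\rceil,\quad b=\Omega/\nu,\quad B=\max(b,1),\quad\alpha=\min(\alpha_0,1/b),$$

$$\psi(t)=1-c'\,\frac{\mathrm{sinc}(b\alpha)-\mathrm{sinc}\{b(t-\alpha)\}}{\min(b^2,1)},\qquad\phi(t)=P(\psi(t))\,\mathrm{sinc}(bt).$$

Here $\mathrm{sinc}\,y=y^{-1}\sin y$, and $P$ is the Fejér polynomial of degree $\nu-1$, defined by $P(\cos u)=[\sin(\nu u/2)/\{\nu\sin(u/2)\}]^2$. It satisfies $P(1)=1$ and $|P(x)|\le(2+2|x|)^\nu$. On $[-1,1]$ we have $0\le P(x)\le\min[1,2/\{\nu^2(1-x)\}]$.

The function $\phi$ has spectrum in $[-\Omega,\Omega]$, where $f\ge n^{-1/2}$ almost everywhere. Since $1/b\le\Lambda/\Omega$, for small $c_*$,

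$$\|\phi\|_{\mathcal H}^2\le Cn^{-1/2}\exp\{C\nu\log(e+\Lambda/\Omega)\}\le n^{-1/4}.$$

For $0\le y_0\le1$, the difference $\mathrm{sinc}\,y_0-\mathrm{sinc}\,y$ has the sign of $y^2-y_0^2$ and modulus of order $\min(|y^2-y_0^2|,1)$. Thus, for $|t|\le3$, $1-\psi(t)$ has the sign of $t(t-2\alpha)$, and

$$|1-\psi(t)|\asymp\min\{B^2|t(t-2\alpha)|,1\}.$$

For small $c'$ this modulus is at most one. Note that $\alpha B\asymp1$.

On $[-3,3]\setminus(0,2\alpha)$, let $u=\mathrm{dist}(t,\{0,2\alpha\})$. Then $1-\psi\ge c\min(Bu,1)$ and $|\mathrm{sinc}(bt)|\le\min\{1,C/(Bu)\}$, so

$$|\phi(t)|\le\min\{1,C/(\nu^2Bu)\}.$$

Since $\nu^2B\asymp J$, we get $\|\phi\|_A^2\le C/J$. As $\phi(0)=1$, (b) follows.

On $U=[0,2\alpha]$ we have $\psi\ge1$ and $\mathrm{sinc}(bt)\ge\mathrm{sinc}\,2>0$. On its middle half, $\psi\ge1+c$. The formula $P(\cosh u)=[\sinh(\nu u/2)/\{\nu\sinh(u/2)\}]^2$ now gives (c). ∎

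Let $A_+$ and $A_-$ be the unions of the right and left halves of the components of $A$. The next lemma says that different endpoints interact weakly.

**Lemma S2.** *Let $A$ be regular.*

*(a) $\|S_\theta\|_{\mathcal H}^2+\int_{A_{-s_\theta}}S_\theta^2\le Cm$.*

*(b) $S_A(\theta,\theta')^2\le CmJ$ for distinct endpoints $\theta,\theta'$.*

*(c) The derivative of $j_\theta(A)$ is $O(mJ)$ with respect to every endpoint, and $O(m)$ with respect to $\log N$.*

*Proof.* Translation invariance of $T_N$ and (S.3) give

$$\frac d{dt}S_A(t,t)=\sum_\theta s_\theta S_\theta(t)^2.\tag{S.4}$$

Integrate from each midpoint $w$ to the two adjacent endpoints, sum, and use $j_\theta=\|S_\theta\|_{\mathcal H}^2+\int_AS_\theta^2$. The result is

$$\sum_\theta\Big\{\|S_\theta\|_{\mathcal H}^2+2\int_{A_{-s_\theta}}S_\theta^2\Big\}=2\sum_wS_A(w,w).$$

Lemma S1(a) now gives (a).

Suppose $s_\theta\ne s_{\theta'}$. Split $S_A(\theta,\theta')=\langle S_\theta,S_{\theta'}\rangle_A$ into its parts in $\mathcal H$, on $A_+$ and on $A_-$. In each part, one factor has squared norm $O(m)$ and the other $O(J)$. This proves (b) for such pairs.

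For the other pairs we use dilation. Since $f$ is monotone, replacing $\phi(t)$ by $\phi(\theta+(t-\theta)/\lambda)$ with $\lambda\ge1$ multiplies $\|\phi\|_{\mathcal H}^2$ by at most $\lambda$. Hence $\lambda S_{\theta+\lambda(A-\theta)}(\theta,\theta)\ge j_\theta(A)$. Differentiating at $\lambda=1$ gives

$$\sum_{\theta'}s_{\theta'}(\theta'-\theta)S_A(\theta,\theta')^2\le j_\theta.$$

Let $v_1<\dots<v_q$ be the right endpoints. By the case already proved, $\sum_l(v_l-v_i)S_A(v_i,v_l)^2\le CmJ$. Sum over $i\le i_0$. The terms with $l\le i_0$ cancel, leaving

$$\sum_{i\le i_0<l}(v_l-v_i)S_A(v_i,v_l)^2\le CmJ.$$

This proves (b).

By (S.3), (b) bounds the derivatives of $j_\theta$ with respect to the other endpoints. Translation invariance then bounds the derivative with respect to $\theta$. Finally, $\|\cdot\|_{\mathcal H}^2$ is proportional to $1/N$, so $\partial j_\theta/\partial\log N=\|S_\theta\|_{\mathcal H}^2$. ∎

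*Proof of Lemma 1.* By (A2), on $L^2[0,1]$,

$$T_{cn}\le n\Gamma\le T_{Cn}+Z_0,\tag{S.5}$$

where $Z_0\ge0$ has a continuous kernel bounded by $C/n$. Apply (S.1) to the point mass at $\theta$. The minimizer for $T_{Cn}$ has $\|h\|_2^2\le CJ$, so $Z_0$ contributes $O(J/n)$. Lemma S2(c) then gives, for every $N\asymp n$,

$$J_\theta(A)=j_\theta(A)+O(m).\tag{S.6}$$

Lemma S1(b) completes the proof. ∎

### S3. The Edge Law

Define

$$\Psi(j,t)=\sum_{i\ge1}\frac{j^it^{i-1}}{i!\,(i-1)!}=\sqrt{j/t}\;\mathrm I_1(2\sqrt{jt}),$$

where $\mathrm I_1$ is the modified Bessel function. We have $\Psi(j,t)\le je^{2\sqrt{jt}}$, and $\log\{\Psi(j,t)/j\}\sim2\sqrt{jt}$ as $jt\to\infty$.

**Lemma S3.** *Fix $C_0$. There is $\kappa_n\to0$ such that, for $A\in\mathcal A_{\ell/2}$, every endpoint $\theta$, and $0\le t\le C_0J^{-1}\log^2J$,*

$$\Psi((1-\kappa_n)j_\theta,t)\le S_A(\theta+s_\theta t,\theta)\le\Psi((1+\kappa_n)j_\theta,t),\tag{S.7}$$

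$$S_A(\theta+s_\theta t,\theta+s_\theta t)\le J^{1+o(1)}\exp(4\sqrt{j_\theta t}).\tag{S.8}$$

*Proof.* We show that $S_A(\theta+\cdot,\theta)$ is the convolution exponential of a nearly constant function.

*Step 1: A growth bound.* Work in the complex space $(\mathcal H,\|\cdot\|_A)$. Differentiation $D$ is bounded, with spectrum in $i[-W,W]$, and $e^{tD}$ is translation. Let $\mathcal E$ be evaluation at the endpoints, and let $\Sigma=\mathrm{diag}(s_\theta)$. Integration by parts gives $D+D^*=\mathcal E^*\Sigma\mathcal E$.

Put $\mathcal R=(z-D)^{-1}$ and $F(z)=\mathcal E\mathcal R\mathcal E^*$. The matrix $F$ is analytic off $i[-W,W]$ and vanishes at infinity. Its entries are

$$F_{\theta\theta'}(z)=\begin{cases}\int_0^\infty e^{-zt}S_A(\theta+t,\theta')\,dt,&\mathrm{Re}\,z>0,\\[2pt]-\int_0^\infty e^{zt}S_A(\theta-t,\theta')\,dt,&\mathrm{Re}\,z<0.\end{cases}$$

The formula for $D+D^*$ yields

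$$F+F^*+F\Sigma F^*=2(\mathrm{Re}\,z)\,\mathcal E\mathcal R\mathcal R^*\mathcal E^*,\qquad F+F^*+F^*\Sigma F=2(\mathrm{Re}\,z)\,\mathcal E\mathcal R^*\mathcal R\mathcal E^*.$$

Partition by right $(+)$ and left $(-)$ endpoints. Put $\Theta=I+F_{++}$ and $V=\log|\det\Theta|$. The $++$ block of the first identity is

$$\Theta\Theta^*=I+F_{+-}F_{+-}^*+2(\mathrm{Re}\,z)\,\mathcal E_+\mathcal R\mathcal R^*\mathcal E_+^*.\tag{S.9}$$

Let $\mathrm{Re}\,z>0$. All singular values of $\Theta$ are then at least one. Hence $V\ge0$ is harmonic, and $\|F_{+-}\|\le\|\Theta\|\le e^V$. The $++$ block of the second identity gives $\|F_{-+}\|\le\|\Theta\|$. The $--$ block of the first gives $\|I-F_{--}\|^2\le1+\|F_{-+}\|^2$. Thus $\log\|F\|\le C+V$.

As $\xi\to+\infty$, $\xi V(\xi)\to\sum_{s_\theta=1}j_\theta\le CJ$. By the Herglotz representation of positive harmonic functions, $\int V(\xi+i\omega)\,d\omega\le CJ$ for all $\xi>0$. Reflecting $A$ gives a majorant of $\log\|F\|$ of the same kind in the left half-plane.

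Average the subharmonic function $\log\|F\|$ over the disc with center $z$ and radius $|z|/2$. This gives

$$\log\|F(z)\|\le C+CJ/|z|,\qquad|z|\ge3W.\tag{S.10}$$

Cauchy's formula for $\mathcal Ee^{tD}\mathcal E^*$ on $|z|=y$ then gives

$$|S_A(\theta+t,\theta')|\le Cy\exp(y|t|+CJ/y),\qquad t\in\mathbb R,\ y\ge3W.\tag{S.11}$$

*Step 2: Concentration of $V$ at low frequencies.* Take $x_0=C'm$ with $C'$ large. For a right endpoint $\theta$ and a left endpoint $\theta'$,

$$\int_0^\infty e^{-2x_0t}S_A(\theta-t,\theta')^2\,dt\le Cm.$$

Indeed, the range $t\le\ell/8$ is covered by Lemma S2(a). For $t>\ell/8$, use (S.11) with $y=x_0/2$. Since $J\le m^2$, the integrand is at most $Cx_0^2e^{-x_0t/2}$.

Put $g(\omega)=\frac12\|F_{+-}(-x_0+i\omega)\|_{\mathrm{HS}}^2$. Plancherel's theorem gives $\int g\le Cm$, and (S.9) gives $V(-x_0+i\omega)\le g(\omega)$.

Consider the domain $\{\mathrm{Re}\,z>-x_0,\ |z+x_0|>2x_0\}$. There $V$ is subharmonic and tends to zero at infinity. On the bounding semicircle, $V\le Ck$ by (S.10). In the half-plane $\mathrm{Re}\,z>-x_0$, the Poisson integral of $1_{[-2x_0,2x_0]}$ equals $1/2$ on that semicircle. By the maximum principle, $V$ is at most the Poisson integral of $g+2Ck1_{[-2x_0,2x_0]}$.

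Now set

$$M=\log^3J,\qquad x=J/M,\qquad\tau=M^3/J.$$

Since $x/x_0\to\infty$ and $kx_0\asymp J$, we obtain

$$V(x+i\omega)\le g_1(\omega)+\frac{CJx}{x^2+\omega^2},\qquad g_1\ge0,\quad\int g_1\le Cm.\tag{S.12}$$

*Step 3: Isolating one endpoint.* Fix a right endpoint $\theta$ and put $h=1+F_{\theta\theta}$. We claim that $|h|^2\ge1-\kappa$ on $\mathrm{Re}\,z\ge x$, for some $\kappa\to0$.

For $U=[\theta,\theta+t]$ with $t\le\ell/4$, and $\theta'\ne\theta$, (S.2) and Lemma S2(c) give

$$\big\langle S_{\theta'},\{I+(S_A)_U\}^{-1}S_{\theta'}\big\rangle_{L^2(U)}=j_{\theta'}(A)-j_{\theta'}(A\cup U)\le CmJt.\tag{S.13}$$

Let $\xi=\mathrm{Re}\,z\ge x$ and

$$v=\mathcal R^*S_\theta=\int_0^\infty e^{-\bar zt}S_A(\cdot,\theta+t)\,dt.$$

Then $|v(\theta')|=|F_{\theta\theta'}|$, and the $(\theta,\theta)$ entry of (S.9) gives

$$|h|^2+\sum_{\theta'\ne\theta}|v(\theta')|^2\ge1+2\xi\|v\|_A^2.\tag{S.14}$$

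Let $v_\tau$ be the part of the integral over $[0,\tau]$. By (S.4) and (S.11) with $y=x/2$,

$$\|S_A(\cdot,\theta+t)\|_A^2=S_A(\theta+t,\theta+t)\le CJe^{xt+CM}.$$

Since $\xi\tau\ge M^2$, it follows that

$$(J+\xi)\|v-v_\tau\|_A^2\le CM^2e^{CM-M^2}=o(1).$$

The Cauchy–Schwarz inequality and (S.13), with $t=\tau$, give

$$|v_\tau(\theta')|^2\le CmJ\tau\Big(\frac1{2\xi}+\|v_\tau\|_A^2\Big)\le\frac{CM^4}k\,(1+2\xi\|v_\tau\|_A^2).$$

Also $|(v-v_\tau)(\theta')|^2\le CJ\|v-v_\tau\|_A^2$. Together, these bounds give $|v(\theta')|^2=o(1)(1+2\xi\|v\|_A^2)$. The claim follows from (S.14).

*Step 4: Taking the logarithm.* By Step 3, $\log h$ has an analytic branch on $\mathrm{Re}\,z\ge x$ that vanishes at infinity. By (S.10), $F$ is bounded on $|z|\ge J$. Its Laurent expansion therefore gives

$$\log h(z)=j_\theta/z+O(J^2/|z|^2),\qquad|z|\ge CJ.$$

By the Paley–Wiener theorem, $\log h$ is the Laplace transform of a real function $\chi$. The function $\lambda(\omega)=\log|h(x+i\omega)|$ is integrable, and cosine inversion gives

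$$e^{-xt}\chi(t)=\frac1\pi\int\cos(\omega t)\lambda(\omega)\,d\omega,\qquad t\ge0.$$

Thus $\chi$ is continuous, and $\chi(0)=\lim_{\xi\to\infty}\xi\log h(\xi)=j_\theta$.

We have $-C\min(\kappa,J^2/\omega^2)\le\lambda(\omega)\le V(x+i\omega)$. Multiply by $1-\cos\omega t$, integrate, and use (S.12). This gives

$$-CJ\sqrt\kappa\le j_\theta-e^{-xt}\chi(t)\le C(m+Jxt).$$

In the stated range $xt\to0$, so $\chi(t)=\{1+o(1)\}j_\theta$ uniformly.

Inverting the Laplace transform in $h-1=\sum_{i\ge1}(\log h)^i/i!$ gives

$$S_A(\theta+t,\theta)=\sum_{i\ge1}\chi^{*i}(t)/i!.$$

The $i$-fold convolution of a constant $j$ on the half-line is $j^it^{i-1}/(i-1)!$. This proves (S.7).

*Step 5: The diagonal.* Let $\bar S=\max_{0\le u\le t}S_A(\theta+u,\theta+u)$ and $U=[\theta,\theta+t]$. The norm of $(S_A)_U$ is at most $t\bar S$. By (S.13), $\int_US_{\theta'}^2\le CmJt(1+t\bar S)$ for $\theta'\ne\theta$. Hence (S.4) gives

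$$\bar S\le j_\theta+t\,\Psi((1+\kappa_n)j_\theta,t)^2+CmJt(1+t\bar S).$$

Since $mJt^2\to0$ and $mt\to0$, (S.8) follows. ∎

### S4. The Sample Design

Let $\mathbb X:L^2[0,1]\to\mathbb R^n$ map $g$ to $(\langle X_i-\bar X,g\rangle)_{i\le n}$. Put $\hat T=\mathbb X^*\mathbb X$, so that $\hat L=L^{\hat T}$.

**Lemma S4.** *There are $N_1,N_2\asymp n$ such that, with probability $1-O(n^{-1/2})$,*

$$T_{N_1}-Z\le\hat T\le T_{N_2}+Z\qquad\text{and}\qquad\mathrm{tr}\{\hat T(I+\hat T)^{-1}\}\le Cm,$$

*for some $Z\ge0$ with $\mathrm{tr}\,Z\le\zeta:=Cn^{-1/2}$.*

*Proof.* Let $\Pi$ project on the first $d$ eigenfunctions of $\Gamma$. By (S.5) and Lemma S1(a), $\mathrm{tr}\{n\Gamma(I-\Pi)\}\le C/n$. By Markov's inequality, $Z_1=(I-\Pi)\hat T(I-\Pi)$ has trace at most $n^{-1/2}$ with probability $1-O(n^{-1/2})$.

By (A1), the sample covariance matrix of the first $d$ standardized scores has mean squared Frobenius error $O(d^2/n)$. Hence $\frac12n\Gamma\Pi\le\Pi\hat T\Pi\le\frac32n\Gamma\Pi$ with probability $1-O(d^2/n)$. Combine this with (S.5) and

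$$\tfrac12\Pi\hat T\Pi-Z_1\le\hat T\le2\Pi\hat T\Pi+2Z_1.$$

Finally, $\mathrm{tr}\{\hat T(I+\hat T)^{-1}\}\le d+\mathrm{tr}\,Z_1$. ∎

We record four consequences on this event. For $A\subset A'\subset[0,1]$, put

$$\mathbf M(A,A')=(I+\mathbf K_A)^{-1}-(I+\mathbf K_{A'})^{-1}\ge0,\qquad\Phi(T)=L^T(A')-L^T(A).$$

By Section S1, $\Phi(T_{N_1})-\zeta\le\Phi(\hat T)\le\Phi(T_{N_2})+\zeta$.

Suppose that $A'$ arises from $A$ by moving endpoints outward through regular sets. Then (S.3) and Lemma S1(b) give

$$cJ|A'\setminus A|-\zeta\le\hat L(A')-\hat L(A)\le CJ|A'\setminus A|+\zeta.\tag{S.15}$$

The trace of $\mathbf M(A,A')$ is the derivative at $\lambda=1$ of the concave function $\Phi(\lambda\hat T)$. It is therefore at most $2\{\Phi(\hat T)-\Phi(\hat T/2)\}$. For the same pairs of sets, Lemma S2(c) gives

$$\mathrm{tr}\,\mathbf M(A,A')\le2\{\Phi(T_{N_2})-\Phi(T_{N_1/2})\}+4\zeta\le Cm|A'\setminus A|+4\zeta.\tag{S.16}$$

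Next, fix $\beta\in\mathcal B_p$ and put $A_0=A(\beta)$ and $J_\theta=J_\theta(A_0)$. Let $A[\mathbf t]$ be obtained from $A_0$ by moving each endpoint $\theta$ outward by the signed amount $t_\theta$. Write $A[t]$ when all $t_\theta=t$.

Suppose that $\max|t_\theta|\le t_*=CJ^{-1}\log^2J$ and $A[\mathbf t]\subset[0,1]$. Throughout this range, $j_\theta=J_\theta+O(mJt_*)$ for both $N_1$ and $N_2$, by Lemma S2(c) and (S.6). Comparing $A[\mathbf t]$ and $A_0$ with $A[-t_*]$ gives

$$\hat L(A[\mathbf t])-\hat L(A_0)=\sum_\theta J_\theta t_\theta+O(k^{-1}\log^4J).\tag{S.17}$$

Finally, put $\mu=\mathbb X\beta$ and

$$G(A)=\mu^T(I+\mathbf K_A)^{-1}\mu=\langle\beta,S_A^{\hat T}\beta\rangle.$$

By (S.1), $G(A)\le R^2$ if $A\supset A_0$. For any $A$, the minimizer in (S.1) has $\|h\|_2^2\le G(A)$. Using it with $T_{N_1}\le\hat T+Z$ gives $\langle\beta,S_A\beta\rangle\le2G(A)+1$ for $N=N_1$. Equivalently,

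$$\Big|\int\beta\phi\Big|^2\le\{2G(A)+1\}\,\|\phi\|_A^2,\qquad\phi\in\mathcal H.\tag{S.18}$$

### S5. Proof of Theorem 1

Condition on a design satisfying Lemma S4, and take $N=N_1$.

*Step 1: The noise.* Let $\varepsilon$ be the error vector. Every $\mathbf M$ annihilates constant vectors, so centering $\varepsilon$ has no effect. Consider the event

$$\varepsilon^T\mathbf M(\emptyset,[0,1])\varepsilon\le\frac J{\sqrt k},\qquad\varepsilon^T\mathbf M(A[-t],A[t]\cap[0,1])\varepsilon\le\frac{Jt}{\sqrt k}\quad\text{for }\frac1J\le t\le\frac\ell2.\tag{S.19}$$

By monotonicity, it suffices to check $O(\log J)$ dyadic values of $t$, with the bound halved. By Lemma S4 and (S.16), each threshold is at least $c\sqrt k$ times the mean $\sigma^2\mathrm{tr}\,\mathbf M$. Markov's inequality bounds the failure probability by $Ck^{-1/2}\log J=o(1)$.

For Gaussian errors, Jensen's inequality gives $\mathrm E\exp\{\varepsilon^T\mathbf M\varepsilon/(4\sigma^2\mathrm{tr}\,\mathbf M)\}\le\sqrt2$. The failure probability is then $O(e^{-c\sqrt k}\log J)=o(1/J)$. The rest of the proof is deterministic, given (S.19).

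Put $A^\cup=\hat A\cup A_0$, $A^\cap=\hat A\cap A_0$ and $\mathcal N=\varepsilon^T\mathbf M(A^\cap,A^\cup)\varepsilon$. For $A^\cap\subset A\subset A'\subset A^\cup$, we have $Q(A)-Q(A')=\mathbf Y^T\mathbf M(A,A')\mathbf Y$. Therefore

$$\tfrac12\{G(A)-G(A')\}-\mathcal N\le Q(A)-Q(A')\le2\{G(A)-G(A')\}+2\mathcal N.\tag{S.20}$$

Subtract $Q(A^\cup)$ from both sides of $\mathrm{IC}(\hat A)\le\mathrm{IC}(A_0)+1$. By (S.20),

$$\tfrac12G(\hat A)+\hat L(\hat A)-\hat L(A_0)\le C+3\mathcal N.\tag{S.21}$$

Since $\hat L(A_0)\le Cm\Lambda$ and $\mathcal N\le J$, we have $G(\hat A)\le J^2$.

*Step 2: Missed pieces are short.* Suppose that $A_0\setminus\hat A$ contains an interval of length $\ell/8$. By (A4), it contains an interval of length $\ell/48$ on which $\beta$ has one sign and $|\beta|\ge c$. The function in Lemma S1(c) then has $\|\phi\|_{\hat A}^2\le2$ and $|\int\beta\phi|\ge ce^{ck}-R$. This contradicts (S.18).

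So every component of $A_0\setminus\hat A$ has length at most $\ell/8$. It is neither a whole component of $A_0$ nor a whole gap of $\hat A$. Up to reflection, it is therefore $(\hat\theta,\theta]$, where $\hat\theta$ and $\theta$ are right endpoints of $\hat A$ and $A_0$. Thus $A^\cup$ arises from $\hat A$ by moving endpoints outward, and $A^\cup\in\mathcal A_{3\ell/4}$.

Suppose that such a component has length at least $t$, where $t\asymp J^{-1}\log^2J$. Put

$$A'=A^\cup\setminus(\theta-t,\theta]\supset\hat A,\qquad\phi=S_{A'}(\cdot,\theta-t),\qquad j=j_{\theta-t}(A').$$

Then $\|\phi\|_{\hat A}^2\le\|\phi\|_{A'}^2=j$ and $|\int_{A'}\beta\phi|\le R\sqrt j$. On the removed piece, $\beta$ has one sign, and $\phi$ is positive by (S.7). Hence (S.18) gives

$$\sqrt{2G(\hat A)+1}+R\ge\frac{c_0}{\sqrt j}\int_0^t(t-u)^p\,\Psi((1-\kappa_n)j,u)\,du\ge J^{-p-1/2+o(1)}e^{2\sqrt{jt}}.\tag{S.22}$$

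For the last bound, restrict the integral to $u\ge t(1-1/\log J)$.

Since $j\ge cJ$ and $G(\hat A)\le J^2$, (S.22) fails for $t=t_1:=C_1J^{-1}\log^2J$ with $C_1$ large. All missed pieces are thus shorter than $t_1$.

*Step 3: Extra pieces are short.* By (S.15), $\hat L(A^\cup)-\hat L(\hat A)\le C\log^2J$. Hence (S.21) gives

$$\tfrac12G(\hat A)+\hat L(A^\cup)-\hat L(A_0)\le C\log^2J+3\mathcal N=o(J).\tag{S.23}$$

If $A^\cup$ covered an interval of length $\ell/4$ extending outward from an endpoint of $A_0$, (S.15) would make the left side at least $cJ$. The same holds if $A^\cup$ had a component disjoint from $A_0$: add half of that component to $A_0$, and apply (S.15) as it grows to full length.

Both cases are impossible. Thus $\hat A=A[\mathbf t]$ with $-t_1\le t_\theta<\ell/4$, and the number of intervals is correct.

If $t=\max t_\theta\ge t_1$, then (S.15), (S.19) and (S.23) give $cJt\le C\log^2J+3Jt/\sqrt k$. It follows in all cases that

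$$\max|t_\theta|\le CJ^{-1}\log^2J,\qquad\mathcal N=o(1),\qquad G(\hat A)\le C\log^2J.\tag{S.24}$$

*Step 4: The inward error.* Suppose that $t_\theta<-(1+\eta)\delta_\theta$, and apply (S.22) with $t=(1+\eta)\delta_\theta$. By (S.24), (S.6) and Lemma S2(c), $j=\{1+o(1)\}J_\theta$. The right side of (S.22) is then

$$J^{(p+1/2)(\sqrt{1+\eta}-1)+o(1)},$$

whereas the left side is $O(\log J)$. This is a contradiction.

*Step 5: The outward error.* The set $A^\cap$ belongs to $\mathcal A_\ell$, so $\mathrm{IC}(\hat A)\le\mathrm{IC}(A^\cap)+1$. With $\mathbf M=\mathbf M(A^\cap,\hat A)$, (S.17) and (S.20) give

$$\sum_\theta J_\theta\max(t_\theta,0)\le2\mu^T\mathbf M\mu+C.$$

Let $U=A_0\setminus\hat A$ and $\beta_U=\beta1_U$. Write $\mu=\mu_1+\mu_2$ with $\mu_2=\mathbb X\beta_U$. Since $\beta-\beta_U$ is supported on $A^\cap$, we have $\mu_1^T\mathbf M\mu_1\le R^2$. Also,

$$\mu_2^T\mathbf M\mu_2=\langle\beta_U,(H_1-H_2)\beta_U\rangle,\qquad H_1=I+(S^{\hat T}_{A^\cap})_U\ \ge\ H_2=I+(S^{\hat T}_{\hat A})_U.$$

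By (S.2) and (S.17),

$$\iota:=\log\det H_1-\log\det H_2=\hat L(A_0)-\hat L(A^\cap)-\hat L(A^\cup)+\hat L(\hat A)=O(k^{-1}\log^4J).$$

All eigenvalues of $H_2^{-1/2}H_1H_2^{-1/2}$ are at least one, so $H_1\le e^\iota H_2$. Moreover, $\langle\beta_U,H_2\beta_U\rangle\le3R^2+2G(\hat A)\le C\log^2J$. Thus $\mu_2^T\mathbf M\mu_2=o(1)$, and $t_\theta\le C/J$ for every $\theta$.

This proves (i). Since $\eta$ is arbitrary and $1/J=o(\delta_\theta)$, the first bound in (ii) follows.

*Step 6: The correction.* By (S.15) and Lemmas S1(a) and S4, $cJ\le\hat L(\hat A)\le Cm\Lambda\le CJ\log\Lambda$. Hence $\log\{1+\hat L(\hat A)\}\sim\log J_\theta$.

By (S.17), the correction moves each endpoint outward by $\{1/2+o(1)\}\delta_\theta$, unless it stops at $0$ or $1$, which can only reduce the error. By (i), the remaining error is at most $\{1/2+\eta+o(1)\}\delta_\theta$. Summing over the endpoints proves the second bound in (ii), since $\eta$ is arbitrary. ∎

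### S6. Proofs of Theorems 2–4

*Proof of Theorems 2 and 3.* The loss is at most one, and $r_{n,p}\asymp J^{-1}\log^2J$. The upper bounds therefore follow from Theorem 1.

For the lower bounds we use Le Cam's two-point method (Tsybakov, 2009). Fix $\eta\in(0,1)$ and a set $A$ whose endpoints are more than $2\ell$ apart. Obtain $A'$ by removing an interval $U_\theta$ of length $(1-\eta)\delta_\theta(A)$ at each endpoint. By Lemma S2(c) and (S.6), the edge informations of $A$ and $A'$ are asymptotically equal.

Let $b=c_0\,\mathrm{dist}(\cdot,\partial A)^p$ on $A\setminus A'$, and $b=0$ elsewhere. Take $N=Cn$ as in (S.5). By (S.8),

$$\langle b,S_{A'}b\rangle\le C\sum_\theta\Big(\int_{U_\theta}b\Big)^2\max_{t\in U_\theta}S_{A'}(t,t)\le J^{(2p+1)(\sqrt{1-\eta}-1)+o(1)}\to0.$$

By (S.1) and (S.5), there is a real $g\in L^2(A')$ with

$$n\langle b-g,\Gamma(b-g)\rangle+\|g\|_2^2\to0.\tag{S.25}$$

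Let $g_+$ and $g_-$ be the positive and negative parts of $g$, and put

$$\beta_1=b+(c_0+g_-)1_{A'},\qquad\beta_0=(c_0+g_+)1_{A'}.$$

Since $c_0<R$, for large $n$ we have $\beta_1\in\mathcal B_p$ and $\beta_0\in\mathcal B_0\subset\mathcal B_p$. Their active regions are $A$ and $A'$, and $\beta_1-\beta_0=b-g$.

Take the intercepts $-\langle\mathrm EX,\beta_i\rangle$. The Kullback–Leibler divergence between the two laws of the sample is $n\langle b-g,\Gamma(b-g)\rangle/(2\sigma^2)\to0$, so their total variation distance tends to zero. By the triangle inequality, every estimator satisfies

$$\mathrm E_1|\check A\triangle A|+\mathrm E_0|\check A\triangle A'|\ge\{1-o(1)\}|A\setminus A'|=\{2(1-\eta)-o(1)\}\,r_{n,p}(A).$$

Since $r_{n,p}(A')\sim r_{n,p}(A)$ and $\eta$ is arbitrary, Theorem 2 follows, including its local form.

Because $\beta_0\in\mathcal B_0$ and $r_{n,0}=r_{n,p}/(2p+1)^2$, the same inequality gives

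$$\limsup_n\rho_{n,p}(\check A)+(2p+1)^{-2}\limsup_n\rho_{n,0}(\check A)\ge2.$$

If the second upper limit is infinite, the lower bound of Theorem 3 is immediate. Otherwise, let $p\to\infty$. ∎

*Proof of Theorem 4.* Let $U=[1/2,1/2+c/m]$ and $A=[0,1]\setminus U$, with $N$ as in the preceding proof. By Lemma S1(a), for small $c$ and every $\phi\in\mathcal H$,

$$\int_U|\phi|^2\le\tfrac12\|\phi\|_{[0,1]}^2,\qquad\text{and hence}\qquad\int_U|\phi|^2\le\|\phi\|_A^2.$$

It follows that $\langle1_U,S_A1_U\rangle\le|U|\to0$. Thus (S.25) holds for $b=2c_01_U$ and some real $g\in L^2(A)$.

With $s(t)=\mathrm{sign}(t-1/2)$, put

$$\beta_1=c_01_U+s\{c_0+(sg)_-\}1_A,\qquad\beta_0=-c_01_U+s\{c_0+(sg)_+\}1_A.$$

For large $n$ both lie in $\mathcal B_0$, and they change sign at the two ends of $U$. Their difference is $b-g$, so the total variation distance tends to zero as before. ∎
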